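# Conditional lower bounds for arbitrary parallel search directions in convex quadratic and semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many search directions have been designed to improve the $O(\sqrt n\log(n/\epsilon))$ iteration bound of interior point methods. We give lower bounds that apply to every direction computable in subpolynomial parallel time with polynomially many processors. The direction may be randomized and may read all the data. The bounds are conditional on one hypothesis: Boolean programs with polylogarithmically many registers admit no general polynomial speed-up by parallelism. Under this hypothesis, and at inverse polynomial accuracy, convex quadratic optimization needs $n^{1/3-o(1)}$ iterations. Strongly convex quadratic optimization over the orthant, with condition number $\kappa$ and unrestricted dimension, needs $\kappa^{1/2-o(1)}$ iterations. Semidefinite optimization needs $n^{1/2-o(1)}$ iterations. The last two exponents match the classical upper bounds. The underlying reductions are unconditional.

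**AMS subject classifications (2020):** 90C51; 90C20; 90C22; 68Q17.

**Keywords:** Interior point algorithm; Convex quadratic programming; Semidefinite programming; Search direction; Parallel complexity.

## 1 Introduction

Primal-dual interior point methods solve linear optimization (LO), convex quadratic optimization (CQO) and semidefinite optimization (SDO) problems in $O(\sqrt n\log(n/\epsilon))$ iterations from a centered starting point [12, 17]. Much of the later work on these methods changes the search direction in the hope of lowering this bound.

The algebraic equivalent transformation (AET) technique of Darvay [6], and its variant by Darvay and Takács [7], associate a direction with a scalar function $\psi$. Kraria, Merikhi, and Benterki [12] used $\psi(t)=t^{5/4}$ for CQO, obtained the above bound, and asked for other functions with better complexity. More elaborate methods improve the bound when there are few equations [13], when the matrix is an M-matrix [22], or in its dependence on the handicap of a complementarity problem [15]. This raises the question of how much any new direction can achieve.

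Known lower bounds restrict the method. Todd and Ye [21] proved a bound of order $n^{1/3}$ for a class of long-step algorithms. The bounds in [1, 8] concern trajectories that stay near a central path. The classical $\sqrt\kappa$ lower bound assumes that the Hessian is accessed only through matrix-vector products [16, 19], and a single Newton step solves its unconstrained examples.

We use only the fact that an interior point iteration consists of linear algebra, which is fast in parallel [5]. A method with few iterations is therefore a fast parallel algorithm. LO is P-complete [9], but in the usual reduction an error can double at every gate. The required value of $\log(1/\epsilon)$ is then as large as the depth of the circuit, so nothing follows about the factor $\sqrt n$. The closest hardness results for approximate solutions come from interactive proofs [10, 11]. The reduction in [11] has quasi-polynomial size and thus yields no power of $n$.

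We first encode a Boolean program with $K$ instructions and polylogarithmically many registers, at inverse polynomial accuracy, in each of the following forms:

- an LO problem with $K^{3+o(1)}$ variables;
- a nonnegative CQO problem with condition number $K^{2+o(1)}$;
- an SDO problem of order $K^{2+o(1)}$.

Next, assuming that such programs cannot in general be evaluated polynomially faster in parallel, we deduce the three lower bounds of the abstract. To our knowledge, they are the first bounds with these exponents that allow arbitrary parallel computation on the data. We do not close the gap between $n^{1/3}$ and $n^{1/2}$ for CQO.

Reductions that preserve exponents of parallel time were studied by Condon [4]. We also use local relaxations in the style of Sherali and Adams [20], polynomial evaluation as in the sum-check protocol [14], and the rank-one fingerprints of Buhrman et al. [3]. The new ingredients are a fingerprint with nearly optimal key length whose quality has a local proof, and a recursive composition that keeps the amplification of errors fixed.

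The paper has six sections. Section 2 gives the model and the hypothesis. Section 3 presents the encoding, and Section 4 analyzes it. Section 5 draws the consequences for search directions, and Section 6 concludes.

## 2 Preliminaries

The CQO problem and its dual are

$$\min\Big\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\Big\},\tag{P}$$

$$\max\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+s=Qx+c,\ s\ge0\Big\},\tag{D}$$

with $Q$ symmetric positive semidefinite. LO is the case $Q=0$. SDO is obtained from LO by replacing $\mathbb R^n_+$ with the cone $\mathbb S^n_+$ of positive semidefinite matrices of order $n$.

We treat both cones together by means of a parameter $p$. For $p=1$, let $\mathcal K_n=\mathbb R^n_+$ and let $e$ be the all-ones vector. For $p=2$, let $\mathcal K_n=\mathbb S^n_+$ and let $e$ be the identity matrix. When $p=2$, several cone variables are placed as diagonal blocks of one matrix, and the other entries appear in no equation. Points carry the Euclidean or Frobenius norm, and linear maps carry the operator norm.

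A problem is *centered* if it is given with a feasible point $(x^0,y^0,s^0)$ such that $x^0=s^0=e$. This is the point of the central path with $\mu=1$.

A *parallel algorithm* works in the bit model with polynomially many processors. It may be randomized, with error probability at most $1/3$.

A *program* of length $K$ and width $w$ acts on $w$ one-bit registers, initially zero. It is a list of $K$ instructions, each of which overwrites one register with a Boolean function of two registers. Its *output* is the final value of the first register.

**Hypothesis (H).** For every $\delta>0$ there is an integer $\nu\geq 1$ such that no parallel algorithm computes, in time $O(K^{1-\delta})$, the output of all programs of length $K$ and width at most $(\log_2K)^\nu$.

**Remark 1.** Take a function on $\lambda$ bits with a circuit of size $\lambda^{O(1)}$, and iterate it $2^{\lambda^a}$ times, where $0<a<1$. This is a program of polylogarithmic width. If (H) failed, all such hash chains and repeated modular squarings would have a polynomial parallel speed-up, contrary to the assumptions behind time-lock puzzles [18] and delay functions [2]. Some hypothesis is needed, since our lower bounds imply $\mathrm P\ne\mathrm{NC}$.

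We also need inequalities that can be verified locally. Let $\mathcal F$ be a family of linear forms on $\mathbb F_2^W$. A *$k$-cell* is the real indicator function of a consistent system of at most $k$ equations $\varphi(u)=a$, with $\varphi\in\mathcal F$ and $a\in\mathbb F_2$. For real functions $f,g$, we write $f\preceq_k g$ if $g-f$ is a nonnegative combination of $k$-cells. The following rules are immediate.

1. A nonnegative function determined by $k$ forms of $\mathcal F$ is $\succeq_k0$.
2. If $f\preceq_kg$ and $g'\succeq_l0$, then $fg'\preceq_{k+l}gg'$.
3. The relation is preserved by translations of $u$. It is also preserved by a linear substitution, if the forms are composed with that substitution.

Bits are regarded as real numbers when they occur in real expressions, and $|u|$ is the Hamming weight.

The *moment block* of $(\mathcal F,k)$ is the following linear system. Let $\mathcal X$ be the set of sums of at most $k$ forms of $\mathcal F$. Every linear combination $f$ of $k$-cells has a unique expansion $f=\sum_{\xi\in\mathcal X}\hat f(\xi)(-1)^{\xi}$. Introduce nonnegative variables $y^+_\xi,y^-_\xi$, and put

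$$\mathcal E[f]=\sum_{\xi\in\mathcal X}\hat f(\xi)(y^+_\xi-y^-_\xi).$$

For each $k$-cell $\chi$, add a variable $\sigma_\chi\ge0$ and the equation

$$\mathcal E[\chi]-\sigma_\chi=0.\tag{1}$$

The block has at most $3(2|\mathcal F|+1)^k$ variables. By Parseval's identity, the linear form $\mathcal E[f]$ has norm at most $\sqrt2\|f\|_\infty$.

## 3 New encoding of programs for CQO and SDO

Fix $\nu$ and $p$. Let $L=\log_2K$ and $w\le L^\nu$. We assume throughout that $K$ is sufficiently large in terms of $\nu$, and asymptotic notation refers to $K\to\infty$. Put

$$d=\lceil L^{1/2}\rceil,\qquad t=2\lceil\log_2L\rceil,\qquad \ell_0=\lceil L^{1/10}\rceil,\qquad \Gamma=2^{\lceil L^{3/4}\rceil}.$$

### Tests

A *test* on $\mathbb F_2^W$ with key length $\ell$ is a family of linear maps $h_r:\mathbb F_2^W\to\mathbb F_2^\ell$, indexed by $r\in\mathbb F_2^\ell$. Its collision function is

$$C(u)=2^{-\ell}\,\#\{r:h_r(u)=0\}.$$

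The test has *error $\eta$ and locality $k$* relative to $\mathcal F$ if $k>\ell$, the family $\mathcal F$ contains the coordinates of $u$ and of every $h_r$, and

$$u_i\,C(u)\preceq_k\eta\,u_i\qquad\text{for all }i.\tag{2}$$

The *basic test* on $\mathbb F_2^d$ is $h_r(u)=\sum_i u_ir^{i-1}$, computed in the field with $2^{\ell_0}$ elements. A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. By rule 1, this test has error $\eta_0=d2^{-\ell_0}$ and locality $d$.

From a test $h$ on $\mathbb F_2^W$ with key length $\ell$, we define its *extension* $h'$, with key length $t\ell$. The argument $u$ of $h'$ consists of $\lfloor W/(t\ell)\rfloor$ rows of $d$ bits. Regard each row as a polynomial of degree less than $d$. For $\alpha$ in the field with $2^{t\ell}$ elements, let $V_\alpha u\in\mathbb F_2^W$ list the values of these polynomials at $\alpha$, padded with zeros. For a key $r=(r_1,\dots,r_t)$, put

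$$\alpha_j=(r_1,\dots,r_{j-1},0,\dots,0),\qquad h'_r(u)=\big(h_{r_j}(V_{\alpha_j}u)\big)_{j=1}^t.\tag{3}$$

The evaluation points thus reuse earlier parts of the key, so they need no key bits of their own.

We extend the basic test $3\nu$ times and restrict the result to $\mathbb F_2^w$ by padding with zeros. Lemma 3 shows that this is possible. From now on, $h$, $\ell$ and $C$ refer to this final test, except in Lemma 2. Define

$$\eta_i=td\,\eta_{i-1}^{\,t-1},\qquad \eta=\eta_{3\nu},\qquad J=\Big\lfloor\frac{\eta^{-p}}{48w^2}\Big\rfloor,\qquad N=4^\ell.\tag{4}$$

Let $v(u)\in\mathbb R^N$ have the entry $2^{-\ell/2}$ at each position $(r,h_r(u))$, and zeros elsewhere. Put $\omega(u)=v(u)$ if $p=1$, and $\omega(u)=v(u)v(u)^T$ if $p=2$. Then

$$\omega(u)\in\mathcal K_N,\qquad\|\omega(u)\|=1,\qquad\langle\omega(u),\omega(\bar u)\rangle=C(u+\bar u)^p.\tag{5}$$

### Lifts

For $\bar u\in\mathbb F_2^w$, let

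$$\lambda_{\bar u}(a_0,a)=\sum_{\bar u_i=0}a_i+\sum_{\bar u_i=1}(a_0-a_i),$$

so that $\lambda_{\bar u}(1,u)=|u+\bar u|$. For a map $F:\mathbb F_2^w\to\mathbb F_2^w$, define the linear form

$$\Lambda^F_{\bar u}(a_0,a,a')=\lambda_{F(\bar u)}(a_0,a')-12w\,\lambda_{\bar u}(a_0,a).$$

Its norm is at most $26w^2$.

An *$(n,\rho,\beta)$-lift* of $F$ is a pair of linear maps $H,\Pi$ on the span of $\mathcal K_n$, with $\Pi$ taking values in $\mathbb R^{1+2w}$. We require $\|H\|\le\beta$, $\|\Pi\|\le\Gamma$, and the following two properties for every $\bar u$.

- **(L1)** Some $z\in\mathcal K_n$ satisfies $Hz=0$, $\Pi z=(1,\bar u,F(\bar u))$ and $\|z\|\le\rho$.
- **(L2)** Every $z\in\mathcal K_n$ satisfies $\Lambda^F_{\bar u}(\Pi z)\le\rho\|Hz\|$.

Property (L2) says that the output error is at most $12w$ times the input error, up to the residual of the equations. The factor $12w$ will not grow with the length of the program.

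If $F$ is a single instruction, we take the moment block on $\mathbb F_2^w$ with the coordinate forms and locality $2$. The map $H$ is the left-hand side of (1), and $\Pi z=\mathcal E[(1,u,F(u))]$.

### Composition

For $Z$ in the span of $\mathcal K_{Nn}$ and $\zeta$ in the span of $\mathcal K_N$, define $Z[\zeta]$ in the span of $\mathcal K_n$ by

$$\langle Z[\zeta],z\rangle=\langle Z,\zeta\otimes z\rangle\quad\text{for all }z.$$

By self-duality, $Z[\zeta]\in\mathcal K_n$ whenever $Z\in\mathcal K_{Nn}$ and $\zeta\in\mathcal K_N$.

Let $\mathcal B$ be the list of unit vectors $e_i$ if $p=1$. If $p=2$, let it be the list of matrices $(e_ie_j^T+e_je_i^T)/2$ over all ordered pairs $(i,j)$. In both cases,

$$\omega=\sum_{\zeta\in\mathcal B}\langle\zeta,\omega\rangle\zeta,\qquad\sum_{\zeta\in\mathcal B}\langle\zeta,\omega\rangle^2=\|\omega\|^2,\qquad\sum_{\zeta\in\mathcal B}\|Z[\zeta]\|^2\le\|Z\|^2.\tag{6}$$

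Let $(H_j,\Pi_j)$ be lifts of $F_j$ of size $n$, for $j=1,\dots,J$. Their *composition* has two kinds of variables:

- $Z_1,\dots,Z_J\in\mathcal K_{Nn}$;
- a moment block on the trajectories $(u^0,\dots,u^J)\in(\mathbb F_2^w)^{J+1}$.

With $\mathcal F$ and $k$ as in Lemma 3, this block has locality $4k$ and uses the forms of $\mathcal F$ applied to each $u^j$. The system $Hz=0$ consists of (1) and, for all $j$ and all $\zeta\in\mathcal B$,

$$H_jZ_j[\zeta]=0,\qquad \Pi_jZ_j[\zeta]-\mathcal E\big[\langle\zeta,\omega(u^{j-1})\rangle\,(1,u^{j-1},u^j)\big]=0.\tag{7}$$

Finally, $\Pi z=\mathcal E[(1,u^0,u^J)]$. Each function under $\mathcal E$ depends on at most $2\ell+1\le4k$ forms, so these expressions are well defined.

The whole construction is summarized below.

---

**Algorithm 1** Encoding of a program

**Input:** a program of length $K$ and width $w\le L^\nu$; a parameter $p\in\{1,2\}$.

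**begin**

1. Append instructions that clear registers $2,\dots,w$.
2. Pad with identity instructions to length $J^S$, where $S=\lceil\log_J(K+w)\rceil$.
3. Form the lift of every instruction.
4. Repeat $S$ times: replace each group of $J$ consecutive lifts by its composition.
5. From the remaining lift $(H,\Pi)$, return $Mz=(Hz,\Pi z)$ and $q=(0,(1,0,e_1))$.

**end**

---

## 4 Analysis of correctness and complexity

We begin by showing that a moment block respects local inequalities, even when its equations hold only approximately.

**Lemma 1.** For each point $\bar u$, the moment block has a solution with entries in $\{0,1\}$ and $\mathcal E[f]=f(\bar u)$. If its variables are nonnegative and the residual of (1) has norm at most $R$, then $f\preceq_kg$ implies

$$\mathcal E[f-g]\le2^k\|g-f\|_\infty R.$$

*Proof.* For the first statement, take $y^+_\xi-y^-_\xi=(-1)^{\xi(\bar u)}$ and $\sigma_\chi=\chi(\bar u)$.

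For the second, write $g-f=\sum a_\chi\chi$ with $a_\chi\ge0$. Every $k$-cell has mean at least $2^{-k}$, so $\sum a_\chi\le2^k\|g-f\|_\infty$. The claim follows because $\mathcal E[\chi]\ge-R$ for every cell. □

The next lemma shows that the extension (3) loses only one of the $t$ parts of its key.

**Lemma 2.** Suppose that $h$ has key length $\ell$, error $\eta\ge2^{-\ell}$ and locality $k$ relative to $\mathcal F$. Then $h'$ has error $td\,\eta^{t-1}$ and locality $d+tk$, relative to the coordinates of $u$ and the forms $\varphi\circ V_\alpha$ with $\varphi\in\mathcal F$.

*Proof.* Fix a coordinate $i$. Fix a value $P$ of the row containing it, in which bit $i$ equals one. Then $P$ is a nonzero polynomial. Let $\chi_P$ be the $d$-cell stating that this row equals $P$.

For a key $r$, let $T_j$ be the $\ell$-cell stating that $h_{r_j}(V_{\alpha_j}u)=0$. Put $g_j=1$ if $j\ge2$ and $P(\alpha_j)\ne0$, and put $g_j=0$ otherwise. The number $g_j$ depends only on $r_1,\dots,r_{j-1}$, and the cell $T_j$ depends only on $r_1,\dots,r_j$.

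If $g_j=1$, a fixed coordinate of $V_{\alpha_j}u$ equals one wherever $\chi_P=1$. Apply (2) to that coordinate and multiply by $\chi_P$. Writing $\operatorname{Av}$ for a uniform average, we get

$$\chi_P\,g_j\operatorname{Av}_{r_j}T_j\preceq_{d+k}\eta\,\chi_P.\tag{8}$$

This also holds when $g_j=0$.

Since $g_1=0$, there is a last index $j$ with $g_j=0$. Discarding the factors up to this index gives

$$\prod_{j=1}^tT_j\preceq_{t\ell}\sum_{j=1}^t(1-g_j)\prod_{l>j}g_lT_l.$$

Multiply by $\chi_P$. In the $j$th summand, average successively over $r_t,r_{t-1},\dots,r_{j+1}$. At each step, use (8) multiplied by the remaining factors. The locality is at most $d+k+(t-1)\ell\le d+tk$. After averaging over the rest of the key, this summand is bounded by $\eta^{t-j}\Pr(g_j=0)\,\chi_P$.

The point $\alpha_j$ is uniform on a set of $2^{(j-1)\ell}$ elements, and $P$ has fewer than $d$ roots. Hence, for all $j\ge1$,

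$$\Pr(g_j=0)\le d2^{-(j-1)\ell}\le d\eta^{j-1}.$$

The collision function $C'$ of $h'$ therefore satisfies $\chi_PC'\preceq_{d+tk}td\,\eta^{t-1}\chi_P$. Summing over $P$ proves the lemma, because $\sum_P\chi_P=u_i$. □

We now collect the properties of the final test.

**Lemma 3.** The final test is well defined, $\ell=L^{1/10+o(1)}$ is even, and $\eta=2^{-(1-o(1))\ell}$. There are an explicit family $\mathcal F$ of $2^{O(\ell)}$ forms and an integer $k=L^{1/2+o(1)}$ such that

$$0\preceq_kC\preceq_k1,\qquad 1-C(u)\preceq_k|u|,\qquad |u|\,C(u)\preceq_k\eta|u|.\tag{9}$$

Moreover, $J=2^{(p-o(1))\ell}$ and $N=J^{2/p+o(1)}$.

*Proof.* After $i\le3\nu$ extensions, the key length is $\ell_i=t^i\ell_0=L^{1/10+o(1)}$. The input lengths satisfy $W_0=d$ and

$$W_i=d\lfloor W_{i-1}/\ell_i\rfloor\ge L^{1/3}W_{i-1}.$$

Thus $W_{3\nu}\ge w$.

Since $t\to\infty$ and $\log(td)=o(\ell_0)$, induction in (4) gives $2^{-\ell_i}\le\eta_i=2^{-(1-o(1))\ell_i}$. Lemma 2 therefore applies at every step. It gives a locality $O(t^{3\nu}d)$, a family of size $2^{O(\ell)}$, and, by summing (2) over $i$, the last relation of (9). The first relation holds because $C$ is an average of $\ell$-cells.

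Let $u_{\le i}$ be $u$ with all coordinates after the $i$th set to zero. Add the coordinates of all maps $u\mapsto h_r(u_{\le i})$ to $\mathcal F$. By rule 1,

$$\mathbf 1[h_r(u_{\le i})\ne0]\preceq_{\ell+1}\mathbf 1[h_r(u_{\le i-1})\ne0]+u_i.$$

Summing over $i$ and averaging over $r$ gives the middle relation. The estimates for $J$ and $N$ follow from (4) and $\log w=o(\ell)$. □

**Remark 2.** Call a quantity *small* if it is $2^{O(L^{2/3})}$. By Lemma 3, the numbers $w$, $J$, $N$, $2^{4k}$ and the sizes of our moment blocks are small. Any fixed polynomial in these quantities is at most $\Gamma$ for large $K$, while $\Gamma=K^{o(1)}$.

The following inequality controls the propagation of errors along a trajectory.

**Lemma 4.** Fix $\bar u^0,\dots,\bar u^J$. Define the following functions of $(u^0,\dots,u^J)$:

$$D_j=|u^j+\bar u^j|,\qquad\gamma_j=C(u^j+\bar u^j)^p,\qquad\Delta_j=\gamma_{j-1}(D_j-12wD_{j-1}).$$

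There are numbers $0\le\vartheta_j\le12w$ such that

$$D_J-12wD_0\preceq_{4k}\sum_{j=1}^J\vartheta_j\Delta_j.\tag{10}$$

*Proof.* Put $\phi_j=1-\gamma_j$. By (9), the following relations hold with locality $2k$:

$$\gamma_j\succeq0,\qquad\phi_j\succeq0,\qquad\phi_j\preceq2D_j,\qquad\gamma_jD_j\preceq\eta^pD_j.$$

For $p=2$, we have used rule 2 and the identities $1-C^2=(1-C)(1+C)$ and $2(1-C)-(1-C^2)=(1-C)^2$. All relations below have locality at most $4k$.

Since $\eta^p\le\frac12$ and $w-D_j\succeq_10$, we have

$$\tfrac12D_j\preceq\phi_jD_j\preceq w\phi_j.\tag{11}$$

Next,

$$\begin{aligned}\phi_j&=\phi_{j-1}\phi_j+\gamma_{j-1}\phi_j\preceq\phi_{j-1}+2\gamma_{j-1}D_j\\&=\phi_{j-1}+24w\,\gamma_{j-1}D_{j-1}+2\Delta_j\\&\preceq(1+48w^2\eta^p)\phi_{j-1}+2\Delta_j\preceq\Big(1+\frac1J\Big)\phi_{j-1}+2\Delta_j.\end{aligned}$$

Iterating this relation, and using $(1+1/J)^J\le3$ and $\phi_0\preceq2D_0$, we obtain

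$$\phi_J\preceq6D_0+2\sum_{j=1}^J(1+1/J)^{J-j}\Delta_j.$$

By (11), $D_J\preceq2w\phi_J$. This proves (10) with $\vartheta_j=4w(1+1/J)^{J-j}$. □

We can now show that Algorithm 1 produces lifts at every level.

**Lemma 5.** The pair attached to a single instruction is an $(n_0,\Gamma,\Gamma)$-lift with $n_0\le\Gamma$. If $\rho\ge\Gamma$, the composition of $(n,\rho,\beta)$-lifts of $F_1,\dots,F_J$ is an $(n',\rho',\beta')$-lift of $F=F_J\circ\dots\circ F_1$, where

$$JNn\le n'\le JNn+\Gamma,\qquad\rho'=25w\sqrt J\,\rho,\qquad\beta'=\beta+2\Gamma.$$

*Proof.* For a single instruction, the overwritten bit can be wrong only if one of its two arguments is wrong. Hence

$$|F(u)+F(\bar u)|\preceq_23|u+\bar u|\preceq_212w|u+\bar u|.$$

Lemma 1 and Remark 2 give the first statement.

Consider a composition. The bounds on $n'$ follow from Remark 2. By (6), the part of $H$ acting on the variables $Z_j$ has norm at most $\beta+\Gamma$. The part acting on the moment block consists of a small number of forms of bounded norm, so its norm is at most $\Gamma$. The same holds for $\Pi$.

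Fix $\bar u^0$ and put $\bar u^j=F_j(\bar u^{j-1})$.

To prove (L1), give the moment block the solution of Lemma 1 for this trajectory. Put $Z_j=\omega(\bar u^{j-1})\otimes z_j$, where $z_j$ is given by (L1) for $F_j$ at $\bar u^{j-1}$. Then $Z_j[\zeta]=\langle\zeta,\omega(\bar u^{j-1})\rangle z_j$, so (7) holds, and $\Pi z=(1,\bar u^0,\bar u^J)$. The squared norm of this solution is at most $J\rho^2+\Gamma\le\rho'^2$.

To prove (L2), take any $z\in\mathcal K_{n'}$. Let $R_j$ be the norm of the residual of all equations (7) with index $j$. Put

$$z_j=Z_j[\omega(\bar u^{j-1})]\in\mathcal K_n.$$

Combine these equations with the coefficients $\langle\zeta,\omega(\bar u^{j-1})\rangle$. By (5), (6) and the Cauchy–Schwarz inequality,

$$\|H_jz_j\|\le R_j,\qquad\big\|\Pi_jz_j-\mathcal E[\gamma_{j-1}(1,u^{j-1},u^j)]\big\|\le R_j.$$

The form $\Lambda^{F_j}_{\bar u^{j-1}}$ maps $\mathcal E[\gamma_{j-1}(1,u^{j-1},u^j)]$ to $\mathcal E[\Delta_j]$. Property (L2) for $F_j$ thus gives

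$$\mathcal E[\Delta_j]\le(\rho+26w^2)R_j\le2\rho R_j.$$

Both sides of (10) have small maximum norm. Applying Lemma 1 to (10), we find

$$\Lambda^F_{\bar u^0}(\Pi z)=\mathcal E[D_J-12wD_0]\le24w\rho\sum_{j=1}^JR_j+\Gamma\|Hz\|.$$

Since $\sum_jR_j\le\sqrt J\|Hz\|$ and $\Gamma\le\rho$, the right-hand side is at most $\rho'\|Hz\|$. □

The last lemma describes the system returned by Algorithm 1.

**Lemma 6.** Algorithm 1 runs in parallel time $K^{o(1)}$ with $K^{O(1)}$ processors. Its output has dyadic entries of $O(\log K)$ bits and satisfies

$$K\le n\le K^{1+2/p+o(1)},\qquad\|M\|\le K^{o(1)},\qquad\|q\|=\sqrt2.$$

There is an explicit power of two $\rho=K^{1/2+o(1)}$ with the following properties.

1. If the program outputs $1$, some $z\in\mathcal K_n$ satisfies $Mz=q$ and $\|z\|\le\rho$.
2. If the program outputs $0$, every $z\in\mathcal K_n$ satisfies $\|Mz-q\|\ge1/\rho$.

*Proof.* By Lemma 3, $J^S=K^{1+o(1)}$ and $(25w)^S=K^{o(1)}$. Lemma 5 then gives

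$$J^S\le n\le(2JN)^S\Gamma=K^{1+2/p+o(1)},$$

$$\rho_S=(25w\sqrt J)^S\Gamma=K^{1/2+o(1)},\qquad\|M\|\le(2S+2)\Gamma.$$

Let $\rho$ be the least power of two that is at least $2\rho_S$, and let $F$ be the map computed by the padded program.

If the output is $1$, then $F(0)=e_1$, and property 1 is (L1). If the output is $0$, then $F(0)=0$ and $\Lambda^F_0(1,0,e_1)=1$. By (L2),

$$1\le\rho_S\|Hz\|+26w^2\|\Pi z-(1,0,e_1)\|\le\rho\|Mz-q\|.$$

It remains to bound the cost. The finite fields and the test can be found by enumeration in time $2^{O(\ell)}$. The Fourier expansion of a cell is obtained by multiplying out at most $4k$ factors. Hence each moment block, together with the moment coefficients in (7), is computed sequentially in small time. Every other coefficient is an earlier coefficient multiplied by $0$, $\frac12$ or $1$, and these are written in parallel. There are $S=O(L)$ levels and $K^{O(1)}$ coefficients. Their denominators divide $2^{O(k+\ell+S)}$, which proves the bit bound. □

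**Theorem 1.** Let $0<\delta<\frac13$ and $\epsilon=n^{-4}$. Suppose that a parallel algorithm performs one of the following tasks on all instances with rational entries of $O(\log n)$ bits.

**(a)** It approximates within $\epsilon$ the optimal value of a centered LO problem with $n$ variables, in time $O(n^{1/3-\delta})$.

**(b)** It approximates within $\epsilon$ the optimal value of a centered SDO problem of order $n$, in time $O(n^{1/2-\delta})$.

**(c)** Given $f(x)=\frac12x^TQx+c^Tx$ with $Q$ positive definite of condition number at most $\kappa$, it finds, in time $\kappa^{1/2-\delta}n^{o(1)}$, a point $x\ge0$ with

$$f(x)-f^*\le\epsilon\,(f(0)-f^*),\qquad\text{where }f^*=\min_{x\ge0}f(x).$$

Then, for every $\nu$, a parallel algorithm computes the output of all programs of length $K$ and width at most $(\log_2K)^\nu$ in time $O(K^{1-\delta})$. In particular, under (H), none of these three algorithms exists.

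*Proof.* Programs of bounded length are evaluated directly. For the others, run Algorithm 1, with $p=2$ in case (b) and $p=1$ otherwise.

In cases (a) and (b), consider the problem of size $n+2$

$$\begin{aligned}\min\ &\tau\\ \text{s.t. }&\rho Mz+\tau(q-\rho Me)=q,\\&\langle e,z\rangle+\sigma=n+1,\\&z\in\mathcal K_n,\quad\sigma\ge0,\quad\tau\ge0.\end{aligned}\tag{12}$$

The point $(z,\sigma,\tau)=(e,1,1)$ is feasible. The multiplier $-1$ on the last equation, with zero on the others, gives the dual slack $(e,1,1)$. Thus (12) is centered. If full row rank is required, dependent equations can be removed in polylogarithmic time by rank computations.

If the output is $1$, divide the point of Lemma 6 by $\rho$. The result satisfies $\langle e,z\rangle\le\sqrt n$, so it extends to a feasible point with $\tau=0$. If the output is $0$, Lemma 6 shows that every feasible point satisfies

$$\tau\ge\frac1{\rho\,\|q-\rho Me\|}\ge\frac1{\rho\,(\sqrt2+\rho\|M\|\sqrt n)}\ge K^{-5/2-o(1)}>2n^{-4}.$$

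The approximate optimal value therefore determines the output. The total time is $K^{1-3\delta+o(1)}$ in case (a) and $K^{1-2\delta+o(1)}$ in case (b).

In case (c), take $Q=M^TM+I/(4\rho^4)$ and $c=-M^Tq$. Then

$$f(x)+1=\frac12\|Mx-q\|^2+\frac{\|x\|^2}{8\rho^4},$$

and we may take $\kappa=1+4\rho^4(2S+2)^2\Gamma^2=K^{2+o(1)}$. We have $f(0)-f^*\le1$ and $\epsilon\le1/(8\rho^2)$.

If the output is $1$, then $f^*+1\le1/(8\rho^2)$, so the returned point satisfies $f(x)+1\le1/(4\rho^2)$. If the output is $0$, every $x\ge0$ satisfies $f(x)+1\ge1/(2\rho^2)$. Evaluating $f$ at the returned point thus determines the output, in total time $K^{1-2\delta+o(1)}$. □

## 5 Comparison with known iteration bounds

Call an iterative method *parallelizable* if, at accuracy $\epsilon=n^{-4}$, its initialization and each of its iterations take parallel time $n^{o(1)}$ with polynomially many processors.

Linear systems, inverses and determinants are computed in polylogarithmic parallel time [5]. When the iterates are stored with polynomially many bits, the definition therefore covers AET and kernel directions whose scalar functions can be evaluated within this time. It also covers directions based on leverage scores, random sampling, or polynomially many simultaneous factorizations. No neighborhood of the central path is prescribed.

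**Corollary 1.** Assume (H), and consider parallelizable methods.

1. If a method reaches a feasible pair with duality gap at most $\epsilon$ on every centered CQO problem in $n^a\log^{O(1)}(n/\epsilon)$ iterations, then $a\ge\frac13$.
2. If it does so on every centered SDO problem, then $a\ge\frac12$.
3. If it reaches the accuracy of Theorem 1(c) in $\kappa^a\log^{O(1)}(n/\epsilon)$ iterations for all $n$ and $\kappa$, then $a\ge\frac12$.

*Proof.* LO is a special case of CQO, and a feasible pair with gap at most $\epsilon$ gives the optimal value within $\epsilon$. Take $\epsilon=n^{-4}$ and multiply the iteration count by $n^{o(1)}$. A smaller exponent would give an algorithm excluded by Theorem 1. □

Table 1 compares these bounds with the classical ones.

**Table 1:** Worst-case iteration counts of parallelizable methods at accuracy $n^{-4}$.

| Problem | Classical upper bound | Lower bound under (H) |
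|---|---|---|
| Centered LO and CQO | $O(\sqrt n\log n)$ [12] | $n^{1/3-o(1)}$ |
| Strongly convex CQO over the orthant | $O(\sqrt\kappa\log n)$ [16] | $\kappa^{1/2-o(1)}$ |
| Centered SDO | $O(\sqrt n\log n)$ [17] | $n^{1/2-o(1)}$ |

**Notes**

The instances for the second row have dimension at most $\kappa^{3/2+o(1)}$. Without the constraint $x\ge0$, they would be solved in polylogarithmic parallel time. With it, and under (H), even exact matrix inversions cannot give a dimension-free exponent of $\kappa$ below that of the accelerated gradient method.

The bounds are asymptotic and concern the worst case. They do not conflict with the small iteration counts observed in [12] for the barrier update $\theta=\frac12$.

## 6 General conclusion

We encoded Boolean programs of polylogarithmic width in convex problems for which inverse polynomial accuracy suffices. Under Hypothesis (H), no parallelizable search direction lowers the exponent $\frac12$ of the matrix order in SDO, or the dimension-free exponent $\frac12$ of the condition number in nonnegative CQO. For general CQO, no such direction, and in particular no efficiently evaluated function $\psi$, brings the exponent of $n$ below $\frac13$.

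Two questions remain. The first is the correct exponent of $n$ for LO and CQO between $\frac13$ and $\frac12$. In our construction, the difference from SDO comes entirely from the power $p$ in (5). The second is whether the factor $\log(1/\epsilon)$ is also necessary, which our reduction does not address.
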